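\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\lb}{\mathbf l}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Exact variable selection in sparse nonparametric models\\ when the design can be chosen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a function of $d$ variables be a sum of $k$-variate components of Sobolev smoothness $\sigma$, at most $s$ of which are nonzero. In Gaussian white noise of intensity $\eps$, the nonzero components can be identified only if their norms exceed roughly $\eps^{4\sigma/(4\sigma+k)}$. We let the statistician distribute the same total precision $\eps^{-2}$ over freely chosen points, and determine how much of this curse of dimensionality remains. For growing $k$, the squared selection boundary is $\eps^2\,2^{k+o(k)}$, up to logarithmic factors. It is attained by a randomized two-level factorial design, and no design, even a fully sequential one, can lower the base~$2$. The exponential factor is a cost of telling components apart; it is absent when a single component is tested. For fixed $k$, the sharp squared boundary over all non-sequential designs is $(k/\sigma)^2\eps^2\log^2(1/\eps)\log s$. If $k\ge2$ and $d$ is at least a power of $1/\eps$, sequential designs cannot improve its order. Randomization is essential: for fixed $k$, no deterministic design improves on the white noise rate.

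\medskip
\textit{2020MSC}: Primary: 62G08, Secondary: 62K05, 62L05, 62G20
\end{abstract}

\section{Introduction}

The Gaussian white noise model $X_\eps=f+\eps W$ describes a regression experiment in which a total precision $\eps^{-2}$ is spread evenly over the cube $[0,1]^d$. In screening experiments and in simulation studies, it is the experimenter who decides where the precision goes. We therefore consider the observations
\begin{equation}\label{model}
Y_i=\sqrt{w_i}\,f(x_i)+\xi_i,\quad i=1,\ldots,n,\qquad \sum_{i=1}^n w_i\le\eps^{-2},
\end{equation}
where the $\xi_i$ are iid standard normal. The number of runs $n$, the points $x_i\in[0,1]^d$ and the precisions $w_i\ge0$ form the \textit{design}. Ordinary regression corresponds to $w_i=1$ and $n=\eps^{-2}$. White noise is the limit of designs with equal precisions on finer and finer regular grids.

We use the sparse ANOVA structure of Stepanova and Turcicova \cite{ST}. Write $\U_{k,d}$ for the family of $k$-element subsets of $\{1,\ldots,d\}$ and $x_u=(x_j)_{j\in u}$. Suppose that
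\begin{equation}\label{anova}
f(x)=\sum_{u\in\U_{k,d}}\eta_uf_u(x_u),\qquad \int_0^1f_u(x_u)\,dx_j=0\quad\text{for }j\in u,
\end{equation}
where $\eta_u\in\{0,1\}$ indicates whether $f_u$ is active. For a sparsity index $\beta\in(0,1)$, we require
\begin{equation}\label{sparse}
\sum_u\eta_u\le s:=\lfloor N^{1-\beta}\rfloor,\qquad N:=\binom dk .
\end{equation}
Every active component has $L_2$-norm at least $r$. The question is how small $r$ can be if the vector $\eta=(\eta_u)$ is to be recovered exactly.

Two known results serve as benchmarks. If the shapes of the components were known, one would face a Gaussian vector model, where the answer is $r^2\asymp\eps^2\log N$ (see \cite{BNST}). For components in a Sobolev ball of smoothness $\sigma$ observed in white noise, the sharp boundary was found in \cite{ISt,BSt} for $k=1$ and in \cite{ST} for general $k$, following the work \cite{IS} on detection. For fixed $k$ its order is
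\begin{equation}\label{wn}
r^2\asymp(\eps^4\log N)^{2\sigma/(4\sigma+k)} .
\end{equation}
When $k\to\infty$, the boundary in \cite{ST} is $\eps^{o(1)}$. A similar deterioration occurs in the model of \cite{CD}.

In this article we show that most of the gap between the two benchmarks is caused by the design, and we identify the part that no design can remove. For growing $k$, and up to logarithmic factors, the boundary over all designs is
\begin{equation}\label{main1}
r^2=\eps^2\,2^{k+o(k)} .
\end{equation}
Thus each additional variable in an interaction doubles the required precision, whatever the smoothness. For fixed $k$, the sharp boundary over all non-sequential designs is
\begin{equation}\label{main2}
r^2\sim(k/\sigma)^2\,\eps^2\log^2(1/\eps)\,\log s .
\end{equation}

The main difficulty lies in the lower bounds for sequential designs. In white noise the components are observed independently of each other, so that selection splits into $N$ testing problems. In model (\ref{model}), one design has to serve $N$ overlapping sets of variables, and this reduction loses the factor $2^k$ entirely. To obtain (\ref{main1}), we delete one component and alter the variances of the others so that the covariance of $f$ changes by an exponentially small amount. We then prove an inequality for the Kullback--Leibler divergence between two sequentially sampled Gaussian processes. A different argument shows that, for fixed $k\ge2$ and large $d$, a sequential design carries too little information to adapt itself to a typical component.

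The closest work on chosen designs is \cite{TKGK,TV}. It gives sufficient numbers of queries for recovering interactions, under pointwise lower bounds on the components or their derivatives. It does not give minimax boundaries under $L_2$-separation. Several ingredients of our construction are known. Randomly placed factorial contrasts are used in sensitivity analysis \cite{Morris,LO}. Trading the number of sampled locations against the effort spent on each is Levin's work investment strategy (see \cite{Gold}); it also appears in the search for a biased coin \cite{JHR}. Limits of sequential sensing for sparse vectors are studied in \cite{ACD}.

\subsection{Regularity conditions}

Let $\phi_l(t)=\sqrt2\cos(2\pi lt)$ and $\phi_{-l}(t)=\sqrt2\sin(2\pi lt)$ for $l\ge1$. For $\lb\in(\mathbb Z\setminus\{0\})^k$, let $\phi_\lb$ be the corresponding tensor product. A square integrable function $g$ on $[0,1]^k$ that integrates to zero in each variable has an expansion $g=\sum_\lb\theta_\lb\phi_\lb$, and we put
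\[
\|g\|_{\sigma,2}^2=\sum_\lb(2\pi|\lb|)^{2\sigma}\theta_\lb^2 .
\]
Denote by $\F_k(r)$ the set of such functions that are continuous and satisfy $\|g\|_{\sigma,2}\le1$ and $\|g\|_2\ge r$. This is the class used in \cite{ST}, with continuity added to give a meaning to point evaluations. It is empty if $r>(4\pi^2k)^{-\sigma/2}$. Let $\F(r)$ be the set of all $f$ that satisfy (\ref{anova}) and (\ref{sparse}) and whose active components lie in $\F_k(r)$.

\subsection{Problem statement}

We distinguish three classes of designs. In each of them $n$ is an arbitrary integer, and the constraint in (\ref{model}) holds surely.
\begin{itemize}
\item A design is \textit{deterministic} if the pairs $(x_i,w_i)$ are nonrandom.
\item It is \textit{one-stage} if these pairs are drawn, from any joint distribution, before the experiment.
\item It is \textit{sequential} if $(x_i,w_i)$ is a measurable function of $Y_1,\ldots,Y_{i-1}$ and of an external random element.
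\end{itemize}
A \textit{selector} $\hat\eta\in\{0,1\}^N$ is a function of the observations and the randomization. The minimax Hamming risks over the three classes are
\[
R^{\bullet}_\eps(r)=\inf_{\text{design}}\ \inf_{\hat\eta}\ \sup_{f\in\F(r)}\E_f\sum_u|\hat\eta_u-\eta_u|,\qquad \bullet\in\{\mathrm{det},\mathrm{one},\mathrm{seq}\}.
\]
The expectation includes the randomization. Clearly $R_\eps^{\rm det}\ge R_\eps^{\rm one}\ge R_\eps^{\rm seq}$. A selector, together with its design, is \textit{exact} if its maximum risk over $\F(r)$ tends to zero.

\subsection{Notation}

Limits are taken as $\eps\to0$, with $\beta$ and $\sigma$ fixed. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. The Euclidean norm is $|\cdot|$, the Kullback--Leibler divergence is $\KL$, and $c,C$ are positive constants that may change from line to line. We put
\[
T=\eps^{-2},\qquad L=\log N,\qquad \Lambda=\frac k\sigma\log\frac1\eps .
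\]
In all asymptotic statements we assume that
\begin{equation}\label{A}
d\to\infty,\qquad k=o(d),\qquad \log L=o(\Lambda).
\end{equation}
The last condition is much weaker than the condition $L=o(\log\eps^{-1})$ of \cite{ST}.

\section{Construction of an exact selector}\label{sec:constr}

A component of norm $r$ may be of size $r$ everywhere, or of size $r/\sqrt p$ on a set of small measure $p$. In the first case a few precise measurements find it. In the second case one needs many locations, but less precision at each. Smoothness restricts $p$ to be at least about $e^{-\Lambda}$. Our design covers all these scales at once. It uses factorial blocks in place of single points, so that the components do not contaminate each other.

Choose an integer $q\ge2$ with $(q-1)^k=o(\Lambda)$. Put $h=\Lambda^{1/4}$ and $M=\lceil2Le^\Lambda\rceil$. For $b=1,\ldots,M$, let
\begin{equation}\label{tb}
z_b=\sqrt{2\log b}+(q-1)^{k/2}+h,\qquad t_b=H\,\frac{(z_b+h+2)^2}{b},
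\end{equation}
where $H$ is determined by $\sum_bt_b=T$. By (\ref{A}), $\log M\sim\Lambda$. Hence $(z_b+h+2)^2=2\log b+o(\Lambda)$ uniformly in $b$, and
\begin{equation}\label{H}
H\sim T/\Lambda^2 .
\end{equation}

The design consists of $M$ independent blocks. In block $b$, draw $q$ independent uniform levels in $[0,1]$ for each of the $d$ variables. This produces a grid of points $x_{b,i}$, $i\in\{1,\ldots,q\}^d$. At each of them take an observation $Y_{b,i}$ of precision $t_bq^{-d}$.

Let $\chi_0\equiv1,\chi_1,\ldots,\chi_{q-1}$ be a real orthonormal basis for the uniform distribution on $\{1,\ldots,q\}$. For $u\in\U_{k,d}$ and $\alpha\in\{1,\ldots,q-1\}^u$, put $\chi_{u,\alpha}(i)=\prod_{j\in u}\chi_{\alpha_j}(i_j)$. Define the vector of contrasts
\[
S_{b,u}=\Big(q^{-d/2}\sum_iY_{b,i}\,\chi_{u,\alpha}(i)\Big)_\alpha\in\mathbb R^{(q-1)^k}.
\]
A component $f_v$ with $v\ne u$ is free of some variable in $u$, so it cancels from these contrasts. Therefore
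\begin{equation}\label{S}
S_{b,u}=\sqrt{t_b}\,\eta_u\gamma_b(f_u)+\zeta_{b,u},\qquad 
\gamma_b(g)=\Big(q^{-d}\sum_ig\big((x_{b,i})_u\big)\chi_{u,\alpha}(i)\Big)_\alpha ,
\end{equation}
where $\zeta_{b,u}$ is standard normal and independent of the levels. The selector counts the blocks with a large contrast:
\begin{equation}\label{sel}
\hat\eta_u=\ind\Big(\#\{b\le M:\ |S_{b,u}|>z_b+1\}\ge L/h\Big).
\end{equation}
Neither the design nor the selector depends on $\beta$ or $r$.

\begin{remark}
The full factorial is used only to simplify notation. Any orthogonal array of strength $2k$ also yields (\ref{S}). Moreover, (\ref{S}) is unchanged if arbitrary functions of fewer than $k$ variables are added to $f$.
\end{remark}

\section{Main results}

We first treat fixed $k$, where we obtain the sharp constant for one-stage designs. We then turn to growing $k$ and to the principal result, Theorem \ref{th5}.

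\subsection{The case of fixed $k$}

\begin{theorem}\label{th1}
Let $k$ be fixed, let {\rm(\ref{A})} hold, and suppose that
\begin{equation}\label{above}
\liminf_{\eps\to0}\frac{r^2}{\eps^2\Lambda^2\log s}>1 .
\end{equation}
Then the selector {\rm(\ref{sel})} with $q=\lceil\log\Lambda\rceil+1$ is exact.
\end{theorem}

No one-stage design does better.

\begin{theorem}\label{th2}
Let $k$ be fixed, let {\rm(\ref{A})} hold, and suppose that
\[
\limsup_{\eps\to0}\frac{r^2}{\eps^2\Lambda^2\log s}<1 .
\]
Then $R^{\rm one}_\eps(r)\to\infty$.
\end{theorem}

Theorems \ref{th1} and \ref{th2} establish (\ref{main2}). A sequential design might try to gain by returning to promising locations. For $k\ge2$ there are far more components than variables, and it cannot do so for all components at once.

\begin{theorem}\label{th3}
Let $k\ge2$ be fixed and let {\rm(\ref{A})} hold. There is $c=c(k,\sigma,\beta)>0$ such that $R_\eps^{\rm seq}(r)\to\infty$ whenever
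\[
r^2\le c\,\eps^2\min(\Lambda,L)^2\log s .
\]
In particular, if $d\ge\eps^{-a}$ for some fixed $a>0$, the squared selection boundary over all sequential designs is of order $\eps^2\Lambda^2\log s$.
\end{theorem}

The next two statements show that randomization cannot be dispensed with, and that the boundary (\ref{main2}) is attained in ordinary regression.

\begin{proposition}\label{p1}
Let $k$ be fixed and let {\rm(\ref{A})} hold. There is $c=c(k,\sigma,\beta)>0$ such that $R^{\rm det}_\eps(r)\to\infty$ whenever $r^2\le c(\eps^4L)^{2\sigma/(4\sigma+k)}$.
\end{proposition}

\begin{proposition}\label{p2}
Let $k$ be fixed, $\sigma>k/2$, $\eps=n^{-1/2}$ and $d\to\infty$. Suppose that $s^2\le n^{1-k/(2\sigma)-a}$ for some fixed $a>0$. Under {\rm(\ref{above})}, there is an exact selector based on a one-stage design with at most $n$ runs, all of precision $1$.
\end{proposition}

Proposition \ref{p2} allows $d$ to be any fixed power of $n$, provided that $\beta$ is close enough to $1$.

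\subsection{The case of growing $k$}

When $k$ is large, blocks with many levels have too many degrees of freedom, and we take $q=2$.

\begin{theorem}\label{th4}
Let {\rm(\ref{A})} hold, and suppose that
\[
\liminf_{\eps\to0}\frac{r^2}{2^k\eps^2\Lambda^2\log s}>1 .
\]
Then the selector {\rm(\ref{sel})} with $q=2$ is exact.
\end{theorem}

The factor $2^k$ arises because a two-level contrast retains a fraction $2^{-k}$ of the energy of a component. The following nonasymptotic bound shows that every design suffers this loss.

\begin{theorem}\label{th5}
There is an absolute constant $c>0$ with the following property. Let $d\ge3k$ and $s\ge\binom{3k}{k}$. Let $K\ge10^4$ be an integer such that $9r^2(4\pi^2kK^2)^\sigma\le1$. If
\begin{equation}\label{low}
r^2\le \frac{c\,\eps^2}{\sqrt{k\log(kK)}}\Big(\frac{2K}{K+1}\Big)^k,
\end{equation}
then every sequential design and every selector satisfy $\sup_{f\in\F(r)}\Pp_f(\hat\eta\ne\eta)\ge1/3$. In particular, $R_\eps^{\rm seq}(r)\ge1/3$.
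\end{theorem}

If $r^2\le c(\sigma)k^{-3\sigma}$, one may take $K=10^4k$. The right-hand side of (\ref{low}) is then of order $2^k\eps^2/\sqrt{k\log(2k)}$. Theorems \ref{th4} and \ref{th5} yield (\ref{main1}) in the following form.

\begin{corollary}\label{cor}
Let $k\to\infty$, $k=o(d)$, $\log\log d=o(k)$ and $\log\log\eps^{-1}=o(k)$. Let $r=o(k^{-\sigma/2})$, and fix $\delta\in(0,1)$.
\begin{itemize}
\item[\rm(i)] If $r^2\ge(2+\delta)^k\eps^2$, then $R_\eps^{\rm one}(r)\to0$.
\item[\rm(ii)] If $r^2\le(2-\delta)^k\eps^2$, then $\liminf_{\eps\to0} R_\eps^{\rm seq}(r)\ge1/3$.
\end{itemize}
\end{corollary}

The first three conditions also appear in \cite{ST}. The condition on $r$ is mild, since $\F_k(r)$ is empty unless $r=O(k^{-\sigma/2})$.

\begin{remark}
Under the assumptions made in \cite{ST} for growing $k$, the white noise boundary is $r=\eps^{o(1)}$, whereas Theorem \ref{th4} gives $r=\eps^{1-o(1)}$. Our results also locate the largest order that can be handled. Let $k\to\infty$, $k=o(d)$, $\log\log d=o(k)$, and $r=k^{-a}$ with $a>\sigma/2$. Then exact selection is possible for $k\le(1-\delta)\log_2\eps^{-2}$, and it is impossible under any design for $k\ge(1+\delta)\log_2\eps^{-2}$.
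\end{remark}

\begin{remark}\label{rem:det}
In white noise, the selection boundary exceeds the detection boundary by a constant factor \cite{ST}. With a chosen design the gap is exponential in $k$. Indeed, to test $f=0$ against $f=f_u\in\F_k(r)$, replace each block by one uniformly drawn point. The proof of Theorem \ref{th1} applies with $A_b(g)=|g(x_b)|$ and with $1$ in place of $(1-1/q)^k$ and $(q-1)^k$. It gives error probabilities $o(1/N)$ and $o(1/s)$ under (\ref{above}), with no factor $2^k$.
\end{remark}

\begin{remark}
For growing $k$, the upper bound uses runs of small precision, as the white noise model does; we do not claim an analogue of Proposition \ref{p2}. For fixed $k$, we do not determine the sharp constant for sequential designs, nor the sequential rate when $k=1$ or $L=o(\Lambda)$.
\end{remark}

\section{Proof of Theorems}

\noindent\textit{Proof of Theorem \ref{th1}.}
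We prove a more general statement: under (\ref{A}), for any $q\ge2$ with $(q-1)^k=o(\Lambda)$, the selector (\ref{sel}) is exact if
\begin{equation}\label{gen}
\liminf_{\eps\to0}\frac{(1-1/q)^k\,r^2}{\eps^2\Lambda^2\log s}>1 .
\end{equation}
For fixed $k$ and $q=\lceil\log\Lambda\rceil+1$, this is (\ref{above}). The class $\F(r)$ grows as $r$ decreases. By (\ref{H}) we may therefore assume that
\begin{equation}\label{kap}
(1-1/q)^kHr^2=\kappa\log s
\end{equation}
for a fixed $\kappa\in(1,2)$. Note that $r/\eps\to\infty$. For later use, we leave a margin of $1$ on either side of the threshold $z_b+1$.

Let $\eta_u=0$. Gaussian concentration gives $\Pp(|S_{b,u}|>z_b)\le e^{-h^2/2}/b$. For small $\eps$ these probabilities sum to at most $e^{-h^2/4}$. Since the blocks are independent,
\begin{equation}\label{null}
\Pp\big(\#\{b:|S_{b,u}|>z_b\}\ge L/h\big)\le(e^{-h^2/4})^{\lceil L/h\rceil}\le N^{-h/4}.
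\end{equation}

Now let $\eta_u=1$. Put $A_b(g)=|\gamma_b(g)|$, which is a random seminorm. Suppose that $g$ integrates to zero in each variable. Its values at two different nodes of the $k$-dimensional grid are then uncorrelated, as one sees by integrating over a level used by only one of the nodes. So each coordinate of $\gamma_b(g)$ has second moment $q^{-k}\|g\|_2^2$. Together with Bessel's inequality, this gives
\begin{equation}\label{Ab}
\E A_b(g)^2=(1-1/q)^k\|g\|_2^2,\qquad A_b(g)\le\|g\|_\infty .
\end{equation}

Let $g=rf_u/\|f_u\|_2$, so that $\|g\|_{\sigma,2}\le1$ and $A_b(g)\le A_b(f_u)$. Write $g=g_1+g_2$, where $g_1$ contains the frequencies with $(2\pi|\lb|)^\sigma\le1/\eps$. Then $\|g_2\|_2\le\eps$. The function $g_1$ is a combination of at most $\pi^{-k}e^\Lambda$ complex exponentials. By the Cauchy--Schwarz inequality and (\ref{kap}),
\[
H\|g_1\|_\infty^2\le Hr^2\pi^{-k}e^\Lambda\le2L(2/\pi)^ke^\Lambda\le M .
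\]
Consequently
\[
\min\big(\sqrt HA_b(f_u),\sqrt M\big)+\sqrt HA_b(g_2)\ge\sqrt HA_b(g_1).
\]
Minkowski's inequality and (\ref{Ab}) now give
\[
\E\min\big(HA_b(f_u)^2,M\big)\ge H(1-1/q)^k(r-2\eps)^2=(\kappa-o(1))\log s .
\]
The law of $A_b(f_u)$ does not depend on $b$. Therefore
\[
\sum_{b=1}^M\Pp\big(HA_b(f_u)^2\ge b\big)\ge\E\min\big(HA_1(f_u)^2,M\big)-1\ge(\kappa-o(1))\log s .
\]

If $HA_b(f_u)^2\ge b$, then $\sqrt{t_b}A_b(f_u)\ge z_b+h+2$ by (\ref{tb}). Projecting (\ref{S}) on the direction of its mean, we see that in this case $|S_{b,u}|>z_b+2$ with conditional probability at least $1-e^{-h^2/2}$. Thus $\#\{b:|S_{b,u}|>z_b+2\}$ is a sum of independent Bernoulli variables with mean $\mu\ge(\kappa-o(1))\log s$. By the exponential Markov inequality,
\begin{equation}\label{alt}
\Pp\big(\#\{b:|S_{b,u}|>z_b+2\}<L/h\big)\le\exp\big(L/\sqrt h-(1-e^{-\sqrt h})\mu\big)\le s^{-\kappa+o(1)} .
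\end{equation}
Both (\ref{null}) and (\ref{alt}) are uniform over $\F(r)$. The maximum risk is at most $N^{1-h/4}+s^{1-\kappa+o(1)}$, which tends to zero. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th2}.}
We start with a standard reduction. Let the $\eta_u$ be independent Bernoulli variables with parameter $s/(2N)$, and let the $f_u$ be independent with priors $\nu_u$. Denote by $\Pp_{u,j}$ the joint law of the design, the observations and all terms $\eta_vf_v$ with $v\ne u$, given $\eta_u=j$.

\begin{lemma}\label{red}
Suppose that $\nu_u(\F_k(r))\ge1-N^{-3}$ and $\KL(\Pp_{u,0}\|\Pp_{u,1})\le\kappa\log s$ for all $u$, where $\kappa\in(0,1)$ is fixed. Then every selector has maximum risk at least $cs^{1-\kappa}-o(1)$.
\end{lemma}

\begin{proof}
The prior probability that $f\notin\F(r)$ is at most $N^{-2}+e^{-s/6}=o(1/N)$. So the maximum risk is at least the Bayes risk minus $o(1)$. Put $\alpha_u=\Pp_{u,0}(\hat\eta_u=1)$ and $\beta_u=\Pp_{u,1}(\hat\eta_u=0)$. The contribution of $u$ to the Bayes risk is at least $\alpha_u/2+s\beta_u/(2N)$. If $\alpha_u\ge1/L$, this exceeds $s/N$ for small $\eps$. Otherwise, data processing gives
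\[
(1-1/L)\log(1/\beta_u)\le\kappa\log s+\log2,
\]
so that $\beta_u\ge cs^{-\kappa}$. Summation over $u$ proves the lemma.
\end{proof}

Our priors are sparse mixtures, as in \cite{I97}, built from localized bumps. Fix $\delta\in(0,1/2]$. Choose $\psi\in C_c^\infty((0,1)^k)$ that integrates to zero in each variable and satisfies $|\psi|\le1$ and $\|\psi\|_2^2\ge1-\delta$. Divide $[0,1]^k$ into $m=K^k$ equal cubes $I$, and let $\psi_I$ be the copy of $\psi$ rescaled to $I$. For $g=\sum_I\theta_I\psi_I$,
\begin{equation}\label{bump}
\|g\|_2^2=\frac{\|\psi\|_2^2}m\sum_I\theta_I^2,\qquad \|g\|_{\sigma,2}\le CK^\sigma\|g\|_2 .
\end{equation}
For integer $\sigma$ the second bound holds because the supports are disjoint. For other $\sigma$ it follows by H\"older's inequality.

For $\ell>0$, set
\begin{equation}\label{spike}
\rho=r/(1-\delta),\qquad p=e^{-\ell},\qquad a^2=\rho^2/p .
\end{equation}
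The \textit{spike prior of scale} $\ell$ takes the $\theta_I$ independent, equal to $0$ with probability $1-p$ and to $\pm a$ with probability $p/2$ each. The number of spikes lies between $(1-\delta)mp$ and $2mp$, except with probability at most $2e^{-\delta^2mp/3}$. By (\ref{bump}), this prior gives $\F_k(r)$ mass at least $1-N^{-3}$ for small $\eps$, provided that
\begin{equation}\label{supp}
mp/L\to\infty,\qquad K^\sigma r\to0 .
\end{equation}

By monotonicity we may assume that $r^2=\kappa\eps^2\Lambda^2\log s$ with $\kappa\in(0,1)$. Then $r=\eps^{1-o(1)}$. Take $\delta$ small and $K=\lfloor\eps^{-(1-\delta)/\sigma}\rfloor$. Let $\nu_u$ be the mixture of the spike priors over $\ell\in[\delta\Lambda,(1-2\delta)\Lambda]$ with density $2\ell/Z$, where $Z=((1-2\delta)^2-\delta^2)\Lambda^2$. Condition (\ref{supp}) holds uniformly in $\ell$.

Fix $u$, and condition on the design and on the other components. Put $t_I=\sum_iw_i\psi_I((x_i)_u)^2$, so that $\sum_It_I\le T$. At scale $\ell$, the likelihood ratio is $\prod_I(1+X_I)$, where
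\[
X_I=p(\mathcal L_I-1),\qquad \mathcal L_I=e^{-y_I/2}\cosh(\sqrt{y_I}\,\zeta_I),\qquad y_I=a^2t_I .
\]
Under $\Pp_{u,0}$ the $\zeta_I$ are standard normal. The divergence at scale $\ell$ is $\sum_ID_I$, with $D_I=-\E\log(1+X_I)$. We always have $D_I\le-\log(1-p)\le(1+\delta)p$. Since $\E X_I=0$ and $X_I\ge-1/2$, we also have $D_I\le\E\min(X_I^2,|X_I|)$. If $y_I\le1$, this gives
\[
D_I\le p^2(\cosh y_I-1)\le p^2y_I .
\]
If $1\le y_I\le2(1-\delta)\ell$, it gives
\[
D_I\le\E|X_I|^{1+\delta}\le p^{1+\delta}\big(1+\E\mathcal L_I^{1+\delta}\big)\le2p^{1+\delta}e^{\delta(1+\delta)y_I/2}\le2pe^{-\delta^3\ell}.
\]
Since $py_I=\rho^2t_I$, in all cases
\begin{equation}\label{DI}
D_I\le(1+\delta)e^{-\ell}\,\ind\Big(2\ell e^{-\ell}<\frac{\rho^2t_I}{1-\delta}\Big)+2\rho^2t_Ie^{-\delta^4\Lambda}.
\end{equation}

The identity $\int_{\ell_0}^\infty2\ell e^{-\ell}d\ell=2(\ell_0+1)e^{-\ell_0}$ shows that, for small $\eps$ and all $x\ge0$,
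\[
\int_{\delta\Lambda}^\infty2\ell e^{-\ell}\,\ind(2\ell e^{-\ell}<x)\,d\ell\le(1+\delta)x .
\]
Sum (\ref{DI}) over $I$, average over $\ell$, and use the convexity of the divergence. We obtain
\[
\KL(\Pp_{u,0}\|\Pp_{u,1})\le\frac{(1+\delta)^2\rho^2T}{(1-\delta)Z}+2\rho^2Te^{-\delta^4\Lambda}=\big(\kappa+O(\delta)+o(1)\big)\log s,
\]
uniformly over one-stage designs. For $\delta$ small enough, Lemma \ref{red} completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th3}.}
Let $d'$ be the largest integer with $N':=\binom{d'}k\le s$. Then $N'\sim s$, and $d'=O(\sqrt s)$ because $k\ge2$. We use the spike priors (\ref{spike}) with $\delta=1/2$ and
\[
K=\big\lfloor\min\big(\eps^{-1/(2\sigma)},s^{1/(20k)}\big)\big\rfloor,\qquad m=K^k,\qquad\lambda=\log m\asymp\min(\Lambda,L).
\]
By (\ref{A}), $L=m^{o(1)}$. It suffices to treat the case $\rho^2T=\lambda^2(\log s)/1152$.

Independently for each $u\in\U_{k,d'}$, draw a fair Bernoulli variable $\eta_u$, a scale $\ell_u$ uniform on $[2\lambda/3,3\lambda/4]$, and coefficients $\theta_u=(\theta_{u,I})_I$ from the spike prior of that scale. Put $\Theta_u=(\eta_u,\ell_u,\theta_u)$. All other components are inactive. Condition (\ref{supp}) holds, so $f\in\F(r)$ with probability at least $1-N^{-2}$. It remains to show that the Bayes risk diverges. Let $\Pp_{u,j}$ now denote conditional probability given $\eta_u=j$ under this prior.

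Let $t_{u,I}=\sum_iw_i\ind((x_i)_u\in I)$, and put $\tau_\ell=\lambda e^{-\ell}/(3\rho^2)$. For small $\eps$, $\tau_\ell\ge T/m$ at all scales considered. Define
\[
E_u=\{t_{u,I}\le\tau_{\ell_u}\text{ for every }I\text{ with }\theta_{u,I}\ne0\}.
\]
On this event, no spike of $f_u$ is measured precisely.

\textbf{Step 1: $E_u$ is not too rare.}
After the experiment, make $m^2$ independent draws. Each draw equals $x_i$ with probability $w_i/T$, and equals a dummy symbol with the remaining probability. Let $\mathcal Z$ record, for each draw, which of the $K$ intervals contains each of its first $d'$ coordinates. The entropy of $\mathcal Z$ is at most $m^2\log(K^{d'}+1)\le s^{2/3}$. The $\Theta_u$ are independent, so the mutual informations satisfy $\sum_u\mathcal I(\Theta_u;\mathcal Z)\le s^{2/3}$. Hence at least $N'/2$ sets $u$ satisfy
\begin{equation}\label{MI}
\mathcal I(\Theta_u;\mathcal Z)\le3s^{-1/3}.
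\end{equation}

Fix such a $u$. Let $\hat t_{u,I}$ be $T$ times the fraction of draws whose $u$-coordinates lie in $I$. It is a function of $\mathcal Z$. Put
\[
\hat E_u=\{\eta_u=1,\text{ and }\hat t_{u,I}\le\tau_{\ell_u}/2\text{ for every }I\text{ with }\theta_{u,I}\ne0\}.
\]
A cube with $t_{u,I}\ge T/m$ receives at least $m$ draws on average. By Chernoff's bound,
\begin{equation}\label{hatE}
\Pp(\hat E_u\setminus E_u)\le me^{-m/8}\le1/N .
\end{equation}

Let $\operatorname{Q}$ be the product of the marginal laws of $\Theta_u$ and $\mathcal Z$. Put $J_\ell=\#\{I:\hat t_{u,I}>\tau_\ell/2\}$. For every value of $\mathcal Z$, the mean of $e^{-\ell}J_\ell$ over the scale is at most
\[
\frac{12}\lambda\sum_I\int e^{-\ell}\,\ind\Big(e^{-\ell}<\frac{6\rho^2\hat t_{u,I}}{\lambda}\Big)d\ell\le\frac{72\rho^2T}{\lambda^2}=\frac{\log s}{16}.
\]
Using $1-p\ge e^{-2p}$ and Jensen's inequality, we get
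\[
\operatorname{Q}(\hat E_u)=\tfrac12\E_{\operatorname{Q}}(1-e^{-\ell_u})^{J_{\ell_u}}\ge\tfrac12s^{-1/8}.
\]
The squared Hellinger distance is bounded by the divergence. So (\ref{MI}) gives
\[
\big(\Pp(\hat E_u)^{1/2}-\operatorname{Q}(\hat E_u)^{1/2}\big)^2\le3s^{-1/3}.
\]
Together with (\ref{hatE}) and $\Pp(\eta_u=1)=1/2$, this yields, for small $\eps$,
\begin{equation}\label{PE}
\Pp_{u,1}(E_u)\ge\tfrac12s^{-1/8}.
\end{equation}

\textbf{Step 2: on $E_u$ the component is hard to see.}
Modify the experiment with $\eta_u=1$ as follows. Remove the spike in $I$ starting from the first run that would make the running value of $t_{u,I}$ exceed $\tau_{\ell_u}$. Call the resulting law $\tilde\Pp$. Run both experiments with the same parameters, noise and randomization. They coincide on $E_u$, so
\[
\Pp_{u,1}(E_u,\ \hat\eta_u=1)\le\tilde\Pp(\hat\eta_u=1).
\]

Condition on $\ell_u$ and on the other components. The density of $\tilde\Pp$ with respect to $\Pp_{u,0}$ is the prior mean over $\theta$ of
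\[
\mathcal L_\theta=\exp\sum_i\big(\mu_i(\theta)\xi_i-\mu_i(\theta)^2/2\big),
\]
where the predictable variable $\mu_i(\theta)$ is the contribution of the remaining spikes to $Y_i$. The product $\mathcal L_\theta\mathcal L_{\theta'}$ equals a variable of mean one times $\exp\sum_i\mu_i(\theta)\mu_i(\theta')$. Each cube carrying a spike of both $\theta$ and $\theta'$ contributes at most $a^2\tau_{\ell_u}=\lambda/3$ to the last sum, and other cubes contribute nothing. Since $p\le m^{-2/3}$, the second moment of the density is at most
\[
(1+p^2e^{\lambda/3})^m\le(1+1/m)^m\le e .
\]

Define $\alpha_u$ and $\beta_u$ as in Lemma \ref{red}. The Cauchy--Schwarz inequality and (\ref{PE}) give $\beta_u\ge\frac12s^{-1/8}-\sqrt{e\alpha_u}$. Thus $\alpha_u+\beta_u\ge cs^{-1/4}$ for at least $N'/2$ sets $u$. The Bayes risk is at least $cs^{3/4}$. \qed

\medskip
\noindent\textit{Proof of Proposition \ref{p1}.}
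We may assume equality in the condition on $r$, so that $r\to0$. Use the bumps (\ref{bump}) with $\delta=1/2$ and $K=\lfloor c_1r^{-1/\sigma}\rfloor$. For each $u$, select the $\lceil m/2\rceil$ cubes with the smallest values of $t_I$; they satisfy $t_I\le2T/m$. Put independent symmetric coefficients $\theta_I=\pm2r$ on these cubes, and zero elsewhere. This defines a prior because the design is deterministic. For small $c_1$ it is supported on $\F_k(r)$.

Put $y_I=4r^2t_I$. By the inequality $\log\cosh x\ge x^2/2-x^4/12$, a selected cube contributes at most $y_I^2/4$ to the divergence. Hence
\[
\KL(\Pp_{u,0}\|\Pp_{u,1})\le16r^4T^2/m\le Cr^{4+k/\sigma}\eps^{-4}\le\tfrac12\log s
\]
if $c$ is small. Now apply Lemma \ref{red}. \qed

\medskip
\noindent\textit{Proof of Proposition \ref{p2}.}
Here $L=O(\log n)$, so (\ref{A}) holds. Keep $q$, the levels and the numbers $t_b$ from Theorem \ref{th1}. Note that $t_b\ge H/M\ge n^{1-k/(2\sigma)-o(1)}$. We approximate the contrasts by sample splitting and bias correction, as in \cite{NT}.

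In block $b$, observe $f$ with precision $1$ at independent uniform nodes of the grid. Use a pilot sample of size $n_1=\lfloor t_b/\Lambda\rfloor$ and a main sample of size $n_2=\lfloor t_b\rfloor-n_1\ge(1-2/\Lambda)t_b$. Given the levels, this is a linear model $Y^{(j)}=X^{(j)}\gamma+\xi^{(j)}$, $j=1,2$. Its features are the functions $\chi_{v,\alpha}$ with $\#v\le k$. They are orthonormal, bounded by $q^{k/2}$, and $n^{O(1)}$ in number. The vector $\gamma$ has at most $s'=sq^k$ nonzero entries, and its block indexed by $u\in\U_{k,d}$ is $\eta_u\gamma_b(f_u)$.

Put $G_j=X^{(j)\top}X^{(j)}/n_j$ and $\lambda=q^k(\log n)/\sqrt{n_1}$. By Hoeffding's inequality and Gaussian tail bounds, the following holds in all blocks outside an event of probability $o(1/N)$: every entry of $G_1-\mathrm{Id}$, of $G_2-\mathrm{Id}$ and of $X^{(1)\top}\xi^{(1)}/n_1$ is at most $\lambda$ in modulus.

Let $\tilde\gamma$ be the Dantzig selector \cite{CT}, which minimizes $\|\tilde\gamma\|_1$ subject to
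\[
\|X^{(1)\top}(Y^{(1)}-X^{(1)}\tilde\gamma)\|_\infty\le n_1\lambda .
\]
The true vector is feasible. Hence $\|\tilde\gamma-\gamma\|_1\le2s'\|\tilde\gamma-\gamma\|_\infty$ and $\|\tilde\gamma-\gamma\|_\infty\le2\lambda+\lambda\|\tilde\gamma-\gamma\|_1$. Since $s'\lambda\to0$, we get $\|\tilde\gamma-\gamma\|_1\le8s'\lambda$.

Define $S_{b,u}$ as the $u$-block of
\[
\sqrt{n_2}\,\tilde\gamma+\frac{X^{(2)\top}(Y^{(2)}-X^{(2)}\tilde\gamma)}{\sqrt{n_2}}
=\sqrt{n_2}\,\gamma+\frac{X^{(2)\top}\xi^{(2)}}{\sqrt{n_2}}+\sqrt{n_2}(\mathrm{Id}-G_2)(\tilde\gamma-\gamma).
\]
The entries of the last term are at most $8s'\lambda^2\sqrt{n_2}\le n^{-a/2+o(1)}$ in modulus. The $u$-block of the middle term can be written as $((G_2)_{uu})^{1/2}\zeta_{b,u}$, where $\zeta_{b,u}$ is standard normal and independent of the design. It differs from $\zeta_{b,u}$ by at most $q^k\lambda|\zeta_{b,u}|$.

Thus, outside an event of probability $o(1/N)$, every $S_{b,u}$ is within distance $1$ of the vector (\ref{S}) with $n_2$ in place of $t_b$. Bounds (\ref{null}) and (\ref{alt}) hold for these vectors, on replacing $H$ by $(1-2/\Lambda)H$. The margin left in those bounds shows that (\ref{sel}) is exact. \qed

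\medskip
\noindent\textit{Proof of Theorem \ref{th4}.}
This is the case $q=2$ of the sufficient condition (\ref{gen}), whose proof did not require $k$ to be fixed. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th5}.}
We use only the first $3k$ variables. Put $V=\U_{k,3k}$ and $\omega=(K+1)/(2K)$. The first lemma tells us how to compensate for a deleted component. It rests on the classical harmonic subspace of functions on $k$-sets (see, for example, \cite{Fil}).

\begin{lemma}\label{harm}
There are numbers $p_u(v)$, $u,v\in V$, with $p_u(u)=1$ and $|p_u(v)|\le1/2$ for $v\ne u$, such that
\[
\frac1{\#V}\sum_{u\in V}\Big(\sum_{v\in V}p_u(v)\prod_{j\in v}z_j\Big)^2\le4\omega^{2k}\qquad\text{for all }z\in[-1/K,1]^{3k}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal H\subset\mathbb R^V$ consist of the vectors $g$ such that $\sum_{v\supset w}g(v)=0$ for every set $w$ of cardinality $k-1$. Summing these relations shows that they also hold for all smaller sets $w$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. It commutes with permutations of the variables, so $\Pi(u,v)=\Pi_i$ depends only on $i=\#(u\setminus v)$. Moreover,
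\[
\Pi_0=\frac{\dim\mathcal H}{\#V}\ge1-\binom{3k}{k-1}\Big/\binom{3k}k=1-\frac k{2k+1}\ge\frac12 .
\]

Put $p_u(v)=\Pi(u,v)/\Pi_0$. Apply the defining relation of $\mathcal H$ to $\Pi(u,\cdot)$ and to a set $w$ with $\#(u\setminus w)=i$. This gives $i\,\Pi_{i-1}+(2k-i+1)\Pi_i=0$ for $1\le i\le k$. Hence $\Pi_i/\Pi_0=(-1)^i/\binom{2k}i$, which is at most $1/2$ in modulus.

Let $\bar z$ be the midpoint of $[-1/K,1]$, so that $|z_j-\bar z|\le\omega$. As a function of $v$, the difference
\[
\prod_{j\in v}(z_j-\bar z)-\prod_{j\in v}z_j=\sum_{w:\,\#w<k}\ind(w\subset v)\,(-\bar z)^{k-\#w}\prod_{j\in w}z_j
\]
is orthogonal to $\mathcal H$. So $\Pi$ maps the two products to the same vector. The first product has squared Euclidean norm at most $\#V\,\omega^{2k}$. Since $\Pi$ is a contraction and $\Pi_0\ge1/2$, the claim follows.
\end{proof}

The second lemma compares two Gaussian priors under an arbitrary sequential design. Let $\mathcal A_i$ be the $\sigma$-field generated by the randomization and $Y_1,\ldots,Y_i$.

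\begin{lemma}\label{gp}
Fix a sequential design. Let $\Pp$ and $\Pp'$ be the laws of the data when $f$ is a centered Gaussian process with continuous paths and covariance $\Gamma$ and $\Gamma'$, respectively. Put $\Delta=\Gamma-\Gamma'$. Then
\begin{equation}\label{klgp}
2\KL(\Pp\|\Pp')\le\E\sum_iw_iW(x_i)^2+\E\sum_{i,j}w_iw_j\Delta(x_i,x_j)^2,
\end{equation}
where the expectations are under $\Pp$, and $W(x)=\sum_{j\le n}b_j(x)e_j$ has the following properties.
\begin{itemize}
\item[\rm(a)] The variable $e_j$ is $\mathcal A_j$-measurable and does not depend on $\Gamma'$. Under $\Pp$, it is standard normal given $\mathcal A_{j-1}$.
\item[\rm(b)] The function $b_j$ is an $\mathcal A_{j-1}$-measurable linear combination of $\Delta(\cdot,x_1),\ldots,\Delta(\cdot,x_j)$, and $\sum_jb_j(x)^2\le\sum_iw_i\Delta(x,x_i)^2$ for every $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Sigma=\mathrm{Id}+\big(\sqrt{w_iw_j}\,\Gamma(x_i,x_j)\big)_{i,j}$, and define $\Sigma'$ in the same way from $\Gamma'$. Write the Cholesky factorizations $\Sigma=DD^\top$ and $\Sigma'=D'D'^\top$. The matrices $D^{-1}$ and $D'^{-1}$ are lower triangular and have operator norm at most $1$. The $i$th rows of $D$, $D'$ and their inverses depend only on the first $i$ design points and precisions, so they are $\mathcal A_{i-1}$-measurable.

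Each design point is a function of the past. Therefore the posterior law of $f$, and hence the conditional law of $Y_i$ given $\mathcal A_{i-1}$, is given by the same formula as for a fixed design. Put $e=D^{-1}Y$ and $e'=D'^{-1}Y$. It follows that, given $\mathcal A_{i-1}$, the variable $e_i$ is standard normal under $\Pp$, and $e_i'$ is standard normal under $\Pp'$.

Let $G=D'^{-1}D$, so that $e'=Ge$. We have the identity
\[
B:=D'^{-1}(\Sigma-\Sigma')(D^{-1})^\top=G-(G^{-1})^\top .
\]
Since $(G^{-1})^\top$ is upper triangular, $B_{ij}=G_{ij}$ for $j<i$, and $B_{ii}=G_{ii}-1/G_{ii}$. Under $\Pp$, the conditional law of $e'_i$ is thus normal with mean $\mu_i=\sum_{j<i}B_{ij}e_j$ and variance $G_{ii}^2$. The chain rule and the inequality $g^2-1-\log g^2\le(g-1/g)^2$ give
\[
2\KL(\Pp\|\Pp')\le\E\sum_i\mu_i^2+\E\sum_iB_{ii}^2 .
\]
The sum $\sum_iB_{ii}^2$ is at most the squared Frobenius norm of $\Sigma-\Sigma'$. This gives the second term in (\ref{klgp}).

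For the first term, define
\[
b_j(x)=\sum_{l\le j}(D^{-1})_{jl}\sqrt{w_l}\,\Delta(x,x_l).
\]
Property (b) follows from $\|D^{-1}\|\le1$. We also have $B_{ij}=\sum_{l\le i}(D'^{-1})_{il}\sqrt{w_l}\,b_j(x_l)$. The points $x_1,\ldots,x_i$ are $\mathcal A_{i-1}$-measurable, and the $b_j$ are bounded and predictable. So $\E(b_j(x_l)e_j\mid\mathcal A_{i-1})=0$ whenever $l\le i\le j$, and
\[
\mu_i=\E\Big(\sum_{l\le i}(D'^{-1})_{il}\sqrt{w_l}\,W(x_l)\ \Big|\ \mathcal A_{i-1}\Big).
\]
Jensen's inequality and $\|D'^{-1}\|\le1$ now yield $\E\sum_i\mu_i^2\le\E\sum_lw_lW(x_l)^2$.
\end{proof}

We now construct the priors. Let
\[
F(t)=\frac1K\sum_{1\le|l|\le K}\Big(1-\frac{|l|}{K+1}\Big)\cos(2\pi lt).
\]
The function $1+KF$ is the Fej\'er kernel. Hence $-1/K\le F\le F(0)=1$. For $v\in V$, let $g_v$ be independent centered Gaussian processes with covariances $\prod_{j\in v}F(x_j-x'_j)$. Explicitly, $g_v=\sum_\lb\sqrt{\lambda_\lb}\,\zeta_{v,\lb}\phi_\lb$, where the $\zeta_{v,\lb}$ are iid standard normal and the sum is over $1\le|l_j|\le K$. The weights satisfy $\sum_\lb\lambda_\lb=1$ and $\lambda_\lb\le K^{-k}$.

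Thus $\|g_v\|_2^2$ has mean $1$ and variance at most $2K^{-k}$. By Chebyshev's inequality and $\#V\le8^k$,
\begin{equation}\label{norms}
\Pp\big(\tfrac12\le\|g_v\|_2^2\le\tfrac32\text{ for all }v\in V\big)\ge1-8(8/K)^k\ge0.99 .
\end{equation}

Let $\Pp_*$ and $\Pp_u$, $u\in V$, be the laws of the data under the respective priors
\[
f=2r\sum_{v\in V}g_v\qquad\text{and}\qquad f=2r\sum_{v\in V}\sqrt{1-p_u(v)}\;g_v .
\]
The component $u$ is active under $\Pp_*$ and inactive under $\Pp_u$. On the event in (\ref{norms}), every nonzero component under either prior has squared norm between $r^2$ and $9r^2$. Its squared Sobolev seminorm is then at most $9r^2(4\pi^2kK^2)^\sigma\le1$. Since $\#V\le s$, each prior gives $\F(r)$ mass at least $0.99$.

The difference between the two covariances is
\[
\Delta_u(x,x')=4r^2\sum_{v\in V}p_u(v)\prod_{j\in v}F(x_j-x_j').
\]
By Lemma \ref{harm},
\begin{equation}\label{Del}
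\frac1{\#V}\sum_u\Delta_u(x,x')^2\le\Omega:=64r^4\omega^{2k}\qquad\text{for all }x,x' .
\end{equation}
Apply Lemma \ref{gp} with $\Pp=\Pp_*$ and $\Pp'=\Pp_u$, and call the resulting process $W_u$. All expectations are taken under the same measure $\Pp_*$, so we can average over $u$. Putting $Q(x)=(\#V)^{-1}\sum_uW_u(x)^2$, we obtain
\begin{equation}\label{avg}
\frac2{\#V}\sum_u\KL(\Pp_*\|\Pp_u)\le T\,\E_*\sup_xQ(x)+T^2\Omega .
\end{equation}

It remains to bound the supremum. Fix $x$, and realize the $e_j$ as the successive unit increments of a Brownian motion. By (a), (b) and (\ref{Del}), $Q(x)=|X_n|^2$ for a continuous $\mathbb R^V$-valued martingale $X$ with $X_0=0$, whose total quadratic variation satisfies $\langle X\rangle_n\le T\Omega$. For an integer $\nu\ge2$, put
\[
U_t=|X_t|^2+(2\nu-1)(T\Omega-\langle X\rangle_t).
\]
By It\^o's formula, the drift of $U^\nu$ is at most $2\nu(\nu-1)U^{\nu-2}(|X|^2-U)\,d\langle X\rangle\le0$. So $U^\nu$ is a nonnegative supermartingale, and
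\[
\E_*Q(x)^\nu\le(2\nu T\Omega)^\nu .
\]

By (b), $Q^\nu$ is a nonnegative trigonometric polynomial in $3k$ variables, of degree at most $2K\nu$ in each. Its Fourier coefficients are bounded in modulus by its mean. Hence $\sup Q^\nu\le(4K\nu+1)^{3k}\int Q^\nu$. Taking $\nu=\lceil k\log(kK)\rceil$, we find
\[
\E_*\sup_xQ(x)\le(4K\nu+1)^{3k/\nu}\,2\nu T\Omega\le Ck\log(kK)\,T\Omega
\]
with an absolute constant $C$.

By (\ref{avg}) and (\ref{low}), some $u\in V$ satisfies
\[
\KL(\Pp_*\|\Pp_u)\le Ck\log(kK)\,\eps^{-4}r^4\omega^{2k}\le Cc^2\le1/8,
\]
if $c$ is small enough. Pinsker's inequality gives $\Pp_*(\hat\eta_u=0)+\Pp_u(\hat\eta_u=1)\ge3/4$. Therefore
\[
\sup_{f\in\F(r)}\Pp_f(\hat\eta\ne\eta)\ge3/8-0.01\ge1/3 ,
\]
which completes the proof. \qed

\medskip
\noindent\textit{Proof of Corollary \ref{cor}.}
We have $\log L\le\log k+\log\log d=o(k)$. Hence (\ref{A}) holds and $\Lambda^2\log s=e^{o(k)}$. Part (i) follows from Theorem \ref{th4}.

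For part (ii), note that $N^{1-\beta}\ge(d/k)^{k(1-\beta)}\ge8^k\ge\binom{3k}k$ for small $\eps$. Since $r=o(k^{-\sigma/2})$, we can choose $K\to\infty$ with $K\le k$ and $9r^2(4\pi^2kK^2)^\sigma\le1$. The right-hand side of (\ref{low}) is then $(2-o(1))^k\eps^2$, and Theorem \ref{th5} applies. \qed

\end{document}
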